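# Which Schedules Make Stochastic Frank Wolfe Converge on Nonconvex Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all monotone schedules of learning rates $\gamma_t$ and batch sizes $b_t$ for which Stochastic Frank Wolfe (SFW), with or without momentum, converges on every smooth nonconvex finite-sum problem. The averaged Frank Wolfe gap always tends to zero if and only if $\gamma_t\to0$, $b_t\to\infty$, $\sum_t\gamma_t=\infty$, and either $t\gamma_t\to\infty$ or $\sum_t\gamma_t(\gamma_t+b_t^{-1/2})<\infty$. For the last iterate, the second alternative is required. Our counterexamples use at most two smooth functions on a box in $\mathbb R^7$. In particular, the averaged gap can fail to converge for a learning rate that lies between two convergent ones, even with full gradients.

## 1 Introduction

### 1.1 Background

The Frank Wolfe algorithm (Frank & Wolfe, 1956) replaces projections by linear minimizations. Its stochastic versions control the sampling error through large batches (Reddi et al., 2016) or momentum (Mokhtari et al., 2020; Pethick et al., 2025). Many nonconvex guarantees tune the parameters to a fixed number of iterations, so they do not describe the limit of a single run.

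The manuscript *Stochastic Frank Wolfe for Constrained Nonconvex Optimization*, cited below as [A], stresses this distinction. It bounds the averaged gap $\frac1T\sum_{t<T}\mathbb E[\mathcal G(\theta_t)]$ for eight pairs of learning-rate and batch-size schedules. From these upper bounds it concludes that the learning rate must decay and the batch must grow.

### 1.2 Motivation

**1. Which schedules actually converge?** An upper bound that does not vanish leaves convergence undecided. For $\gamma_t=1/(t+1)$, the bound in [A] retains an additive constant even when the batch grows. The earlier results in Table 1 also give only sufficient conditions. We ask for the exact set of convergent schedules.

**Table 1:** Earlier guarantees for schedules that do not depend on the horizon.

| Study | Schedule | Conclusion |
|---|---|---|
| Négiar et al. (2020), stored gradients | $\gamma_t=2/(t+2)$ | $\liminf\mathbb E[\mathcal G(\theta_t)]=0$ |
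| Combettes et al. (2021), AdaSFW | $\gamma_t=1/(t+1)$, linearly growing $b_t$ | $\mathbb E[\mathcal G(\theta_t)]\to0$ |
| Chen et al. (2025), Muon with weight decay | $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$, further conditions | convergence to the KKT set |
| [A], SFW | $\gamma_t=(t+1)^{-a}$, $\frac12\le a<1$, geometric $b_t$ | averaged gap tends to $0$ |

**2. Known counterexamples concern other failures.** Bolte et al. (2022) show that Frank Wolfe iterates need not converge, but their objectives are convex and the function values reach the minimum. Kong (2026) gives a nonconvergent mini-batch subgradient sequence for a nonsmooth convex sum.

The closest construction is that of Ríos-Zertuche (2020). His subgradient sequence repeatedly climbs a fractal arc of critical points, in the spirit of Whitney (1935), and returns along a noncritical curve. We borrow this loop. His objective is nonsmooth and his step sizes are built together with the example. Here the losses must be smooth, the schedule is given in advance, and the descents must occur at prescribed iterations.

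### 1.3 Contribution

Consider the conditions

- **(C0)** $\gamma_t\to0$, $b_t\to\infty$, and $\sum_t\gamma_t=\infty$;
- **(C1)** $t\gamma_t\to\infty$;
- **(C2)** $\sum_t\gamma_t\bigl(\gamma_t+b_t^{-1/2}\bigr)<\infty$.

**1. Exact characterization (Section 3).** The averaged gap vanishes on every problem if and only if (C0) holds together with (C1) or (C2). The last-iterate gap vanishes on every problem if and only if (C0) and (C2) hold. Neither criterion involves the momentum factor. To our knowledge, these are the first necessary and sufficient conditions for nonconvex SFW, and they are new for full gradients as well.

Sufficiency follows from standard arguments. The main work is necessity. We construct an objective that converts discretization error, or the sampling noise of just two functions, into a sustained increase of the loss.

**2. Consequences for common schedules (Section 4).** We decide all eight cases considered in [A], which sharpens one of its conclusions and corrects another. We also find the exact batch-growth thresholds for polynomial learning rates.

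## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and let $f=\frac1n\sum_{i=1}^nf_i$.

**Assumption 2.1.**

(A1) $\Omega\subset\mathbb R^d$ is nonempty, compact and convex, with diameter $D$.

(A2) Each $f_i:\mathbb R^d\to\mathbb R$ is $C^1$, and $\nabla f_i$ is $L$-Lipschitz on $\Omega$.

(A3) The mini-batch gradient $g_t$ is the mean of $\nabla f_i(\theta_t)$ over $b_t$ fresh, independent, uniform indices. The value $b_t=\infty$ means $g_t=\nabla f(\theta_t)$.

(A4) The sequence $\gamma_t\in(0,1]$ is nonincreasing with $\gamma_1<1$, and $b_t$ is nondecreasing. Both are deterministic.

A *problem* consists of $\Omega$, the functions $f_i$, and a starting point $\theta_0\in\Omega$. We write
$$s_t=b_t^{-1/2},\qquad \Delta=\max_\Omega f-\min_\Omega f,\qquad \sigma^2=\max_\Omega\frac1n\sum_i\|\nabla f_i-\nabla f\|^2 .$$
Sampling is with replacement, as in the variance calculation of [A, Lemma A.2], and $b_t$ may exceed $n$. An implementation that switches to the full gradient when the batch reaches $n$ has $s_t=0$ from then on.

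### 2.1 Stochastic Frank Wolfe algorithm

Fix $\beta\in[0,1)$ and set $m_{-1}=0$. The algorithm is
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t\in\operatorname*{argmin}_{v\in\Omega}\langle m_t,v\rangle,\qquad \theta_{t+1}=\theta_t+\gamma_t(v_t-\theta_t).$$
Ties are broken by an arbitrary fixed Borel function of $m_t$. The case $\beta=0$ is SFW without momentum. The Frank Wolfe gap is
$$\mathcal G(\theta)=\max_{v\in\Omega}\langle\nabla f(\theta),\theta-v\rangle\ge0,$$
and the averaged gap is $\overline{\mathcal G}_T=\frac1T\sum_{t<T}\mathbb E[\mathcal G(\theta_t)]$.

## 3 Theoretical Main Results

Assumption 2.1 is in force throughout. The proofs are in Appendices B–D.

### 3.1 Sufficient conditions

**Theorem 3.1 (Slow Decay or Summable Errors).**

(i) *For every problem and every $T\ge1$,*
$$\overline{\mathcal G}_T\le\frac{\Delta}{T\gamma_{T-1}}+\frac{\beta D\|\nabla f(\theta_0)\|}{(1-\beta)T}+\frac{D\sigma}{T}\sum_{t<T}s_t+\frac{1+\beta}{1-\beta}\,\frac{LD^2}{2T}\sum_{t<T}\gamma_t .$$
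*In particular, (C0) and (C1) imply $\overline{\mathcal G}_T\to0$.*

(ii) *Under (C0) and (C2), $\mathcal G(\theta_t)\to0$ almost surely and in expectation.*

Part (i) is the argument of [A] with the usual estimate for the lag of the momentum. That estimate replaces [A, Lemma A.3], which fails for $\beta>0$: when $\sigma=0$ it asserts $m_0=\nabla f(\theta_0)$, whereas $m_0=(1-\beta)\nabla f(\theta_0)$. Part (ii) is analogous to the theorem of Bertsekas & Tsitsiklis (2000) for gradient methods.

### 3.2 Necessary conditions

**Theorem 3.2 (Necessity of the Basic Condition).** *If (C0) fails, some one-dimensional problem has $\liminf_T\overline{\mathcal G}_T>0$.*

**Theorem 3.3 (Large Gaps at Prescribed Iterations).** *Suppose that (C0) holds and (C2) fails. Let $\mathcal T\subset\mathbb N$ be infinite. Then there are a problem with $n\le2$ on a box in $\mathbb R^7$, a number $g_*>0$, and a deterministic infinite set $\mathcal T'\subset\mathcal T$ such that*
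$$\mathbb P\bigl(\mathcal G(\theta_T)\ge g_*\text{ for all }T\in\mathcal T'\bigr)\ge\tfrac12 .$$
*If $\sum_t\gamma_t^2=\infty$, one can take $n=1$, so that the run is deterministic.*

Together these give the main result.

**Theorem 3.4 (Characterization of Convergent Schedules).** *Fix a schedule, a momentum factor $\beta\in[0,1)$, and a dimension $d\ge7$.*

(i) *$\overline{\mathcal G}_T\to0$ for every problem in $\mathbb R^d$ if and only if (C0) holds and at least one of (C1) and (C2) holds.*

(ii) *$\mathbb E[\mathcal G(\theta_t)]\to0$ for every problem in $\mathbb R^d$ if and only if (C0) and (C2) hold. The same criterion governs almost sure convergence of $\mathcal G(\theta_t)$ to zero.*

### 3.3 Problems that need no summability

Simple examples cannot reveal the obstruction in Theorem 3.3. The next result combines a classical stochastic approximation argument (see Benaïm et al., 2005) with Sard-type theorems.

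**Theorem 3.5 (Low Dimension or High Smoothness).** *Suppose that (C0) holds, and that either $\gamma_t\log t\to0$ or $b_t=\infty$ eventually. If $d\le2$, or if $\Omega$ is a polytope and $f\in C^d$, then $\mathcal G(\theta_t)\to0$ almost surely.*

## 4 Application to Standard Schedules

### 4.1 The schedules of [A]

A constant finite batch size violates (C0), whatever the learning rate. Table 2 covers geometrically growing batches, for which $\sum_ts_t<\infty$. It applies equally to full gradients.

**Table 2:** Does the gap tend to zero on every problem?

| Learning rate | Averaged gap | Last iterate |
|---|---|---|
| Constant | No | No |
| (I) $1/(t+1)$ | Yes | Yes |
| (II) $(t+1)^{-1/2}$ | Yes | No |
| (II) $(t+1)^{-a}$, $\frac12<a<1$ | Yes | Yes |
| (III) Geometric step decay, with or without a floor | No | No |

Thus the additive constant that [A] obtains for (I) does not persist on any fixed problem. For (III), the rate $\mathcal O(1/T)$ stated in [A, Theorem 3.4(iii)] cannot hold with constants independent of $T$. Its proof uses both a positive floor on $\gamma_t$ and summability of $\gamma_t$. These properties are incompatible, and either one violates (C0).

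### 4.2 Thresholds for batch growth

Theorem 3.4 gives the following criteria for convergence on every problem.

- For $\gamma_t=1/(t+1)$ and $b_t=\lceil\log^p(t+2)\rceil$ with $p>0$, the averaged gap vanishes if and only if $p>2$. Robbins–Monro steps and an unbounded batch are therefore not enough.
- For $\gamma_t=(t+1)^{-a}$ and $b_t=\lceil(t+1)^p\rceil$ with $0<a\le1$ and $p>0$, the averaged gap always vanishes. The last-iterate gap vanishes if and only if $a>1/2$ and $p>2(1-a)$.

### 4.3 A failing schedule between two convergent ones

Use full gradients. Put $N_j=2^{2^j}$ for $j\ge0$, and set
$$\gamma_0=1,\qquad \gamma_t=1/N_j\quad\text{for }N_j\le t+1<N_j^2 .$$
Then $1/(t+1)\le\gamma_t\le1/\sqrt{t+1}$, and the averaged gap vanishes for both bounding schedules. However, $\liminf t\gamma_t=1$, and each stage contributes at least $1/2$ to $\sum\gamma_t^2$. Both (C1) and (C2) fail, so the averaged gap does not vanish on some problem.

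## 5 Conclusions

We characterized the monotone schedules for which SFW converges on all smooth finite sums, both on average and at the last iterate. Decaying the learning rate and increasing the batch size is necessary but not sufficient. The counterexamples are worst-case constructions, as Theorem 3.5 shows they must be. We have not determined the criterion in dimensions three to six, or for nonmonotone schedules.

## References

[A] Anonymous. Stochastic Frank Wolfe for constrained nonconvex optimization. Manuscript under double-blind review.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117:279–283, 1993.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44:328–348, 2005.

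D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10:627–642, 2000.

J. Bolte, C. W. Combettes, and É. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. arXiv:2202.08711, 2022.

L. Chen, J. Li, and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.

C. W. Combettes, C. Spiegel, and S. Pokutta. Projection-free adaptive gradients for large-scale optimization. arXiv:2009.14114, 2021.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

W. Kong. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074, 2026.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 21(105):1–49, 2020.

G. Négiar et al. Stochastic Frank-Wolfe for constrained finite-sum minimization. *ICML*, 2020.

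T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton Conference*, 2016.

R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48:883–890, 1942.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

## A Proposition and Lemmas

The *mass* of a set of iterations is the sum of their learning rates. The letter $C$ denotes constants that may change from line to line.

**Proposition A.1 (known results).**

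(i) (Assouad, 1983, Section 4.) *There are $\Gamma:[0,1]\to[-\frac12,\frac12]^3$ and $A\ge1$ such that*
$$A^{-1}|H-H'|^{1/2}\le\|\Gamma(H)-\Gamma(H')\|\le A|H-H'|^{1/2}.$$

(ii) (Whitney extension; Stein, 1970, Chapter VI, Theorem 4.) *If a function $W$ on a compact set $K\subset\mathbb R^3$ satisfies $|W(q)-W(q')|\le C\|q-q'\|^2$, it extends to $\mathbb R^3$ with a Lipschitz gradient that vanishes on $K$.*

(iii) (Sard, 1942; Bates, 1993.) *The critical values of a real function on an open subset of $\mathbb R^d$ form a null set if the function is $C^d$, or if $d\le2$ and its gradient is locally Lipschitz.*

**Lemma A.1.** *Let $e_t=m_t-\nabla f(\theta_t)$ and $\xi_t=g_t-\nabla f(\theta_t)$. Conditionally on the past, $\|\xi_t\|$ has mean at most $\sigma s_t$. Moreover,*
$$f(\theta_{t+1})\le f(\theta_t)-\gamma_t\mathcal G(\theta_t)+D\gamma_t\|e_t\|+\tfrac12LD^2\gamma_t^2,\tag{1}$$
$$\|e_t\|\le\beta\|e_{t-1}\|+\beta LD\gamma_{t-1}+(1-\beta)\|\xi_t\|\qquad(t\ge1),\tag{2}$$
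$$|\mathcal G(\theta_{t+1})-\mathcal G(\theta_t)|\le C\gamma_t.\tag{3}$$

*Proof.* The first claim follows from (A3) and Jensen's inequality. If $\hat v$ attains the gap at $\theta_t$, then $\langle m_t,v_t-\hat v\rangle\le0$. Hence $\langle\nabla f(\theta_t),v_t-\theta_t\rangle\le-\mathcal G(\theta_t)+D\|e_t\|$, and smoothness gives (1). The identity
$$e_t=\beta e_{t-1}+\beta\bigl(\nabla f(\theta_{t-1})-\nabla f(\theta_t)\bigr)+(1-\beta)\xi_t$$
gives (2). Finally, $\mathcal G$ is Lipschitz with constant $LD+\max_\Omega\|\nabla f\|$. □

On a box, a coordinate moves toward its lower endpoint when its momentum is positive, and toward its upper endpoint when its momentum is negative. The next lemma turns one coordinate into a clock.

**Lemma A.2.** *For every $B>0$ there are a smooth function $\Psi$ and a point $y_0\in(0,1]$ with the following property. Suppose that a box coordinate $y_t\in[0,1]$ always receives a gradient entry at distance less than $B$ from $\Psi'(y_t)$. Then $(y_t)$ is a fixed positive sequence, and for $t\ge1$,*
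$$y_{t+1}=(1-\gamma_t)y_t,\qquad\Psi'(y_t)=3B .$$

*Proof.* If $\gamma_0<1$, take $y_0=1$ and $\Psi'=3B$. If $\gamma_0=1$, take $y_0\in(1-\gamma_1,1)$, with $\Psi'(y_0)=-B$ and $\Psi'=3B$ outside that interval. The first entry lies in $(-2B,0)$, so $y_1=1$. Inductively, all later entries exceed $2B$ and all later momenta are positive. □

Since only the sign of the momentum matters, an exponentially weak force can steer a coordinate.

**Lemma A.3.** *Suppose that $\gamma_t\to0$. Let $R\ge1$, and let $\mu_t>0$ satisfy $\mu_{t+1}/\mu_t\to1$. Let $c_t\in[-\frac12,\frac12]$ satisfy $|c_{t+1}-c_t|\le\gamma_t/4$. Suppose that a box coordinate $x_t\in[-R,1]$ receives the gradient entries $\mu_tr_t+p_t$, where $r_t=x_t-c_t$. Put $\bar\beta=(1+\beta)/2$ and*
$$P_t^\pm=\mu_t^{-1}\sum_{i\le t}\beta^{t-i}\max\{\pm p_i,0\},\qquad\lambda_t=C\sum_{i\le t}\bar\beta^{\,t-i}\gamma_i .$$
*For a suitable $C$ independent of $(c_t)$ and $(p_t)$, we have $\lambda_t\to0$ and*
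$$\pm r_{t+1}\le\max\{\pm r_t-\gamma_t/4,\ \lambda_t+P_t^\mp\}.\tag{4}$$

*Proof.* We have $\beta^{t-i}\mu_i/\mu_t\le C\bar\beta^{\,t-i}$ and $|r_{i+1}-r_i|\le(R+2)\gamma_i$. Therefore
$$\mu_t^{-1}\sum_{i\le t}\beta^{t-i}\mu_ir_i=a_tr_t+a_t',\qquad a_t\ge1,\qquad|a_t'|\le\lambda_t':=C\sum_{i<t}\bar\beta^{\,t-i}\gamma_i .$$
If $r_t>\lambda_t'+P_t^-$, the momentum is positive and $x_t\ge-\frac12$. Then $x_{t+1}\le x_t-\gamma_t/2$, so $r_{t+1}\le r_t-\gamma_t/4$. Otherwise $r_{t+1}\le\lambda_t'+P_t^-+(R+2)\gamma_t$. The argument for $-r_t$ is the same. □

## B Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We have $\|e_0\|\le\beta\|\nabla f(\theta_0)\|+(1-\beta)\|\xi_0\|$. Summing (2) gives
$$(1-\beta)\sum_{t<T}\mathbb E\|e_t\|\le\beta\|\nabla f(\theta_0)\|+\beta LD\sum_{t<T}\gamma_t+(1-\beta)\sigma\sum_{t<T}s_t .$$
Summation by parts gives $\sum_{t<T}(f(\theta_t)-f(\theta_{t+1}))/\gamma_t\le\Delta/\gamma_{T-1}$. Dividing (1) by $\gamma_t$ and summing proves (i).

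For (ii), multiply (2) by $\gamma_t\le\gamma_{t-1}$. Condition (C2) gives $\sum\gamma_t\mathbb E\|e_t\|<\infty$, so $\sum\gamma_t\mathcal G(\theta_t)<\infty$ almost surely by (1). By (3),
$$|\mathcal G(\theta_{t+1})^2-\mathcal G(\theta_t)^2|\le C\gamma_t\bigl(\mathcal G(\theta_t)+\gamma_t\bigr),$$
which is summable. Thus $\mathcal G(\theta_t)$ converges, and its limit is zero because $\sum\gamma_t=\infty$. Bounded convergence gives the claim in expectation. □

*Proof of Theorem 3.2.* There are three cases.

*Summable learning rates.* Take $f=\Psi$ on $[0,1]$ from Lemma A.2. For $t\ge1$, $\mathcal G(y_t)=3By_t$, which is bounded away from zero.

*Learning rates at least $\gamma>0$.* Take $f(\theta)=(\theta-a)^2/2$ on $[-1,1]$, with $\theta_0=1$. For each finite sequence of vertices $v_i=\pm1$, at most one value of $a$ makes the next momentum zero. Choose $a\in(0,\frac14)$ outside this countable set. If $|\theta_t-a|\le\frac14$, the next step has length at least $\gamma/2$. So one of any two consecutive iterates is at distance at least $\gamma/4$ from $a$, and $\mathcal G(\theta)\ge(\theta-a)^2$.

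*Batch sizes at most $b<\infty$.* Take $f_1=4\theta$ and $f_2=-2\theta$ on $[0,1]$, with $\theta_0=1$. Choose $N\ge1$ with $\beta^N<1/3$. If the last $\min\{N,t+1\}$ batches contain only $f_2$, then $v_t=1$. Hence $\mathbb E[v_t]\ge2^{-Nb}$, and so $\mathbb E[\mathcal G(\theta_t)]=\mathbb E[\theta_t]\ge2^{-Nb}$. □

## C Proof of Theorem 3.3

The iterate will repeat a cycle that we call a *lift*. A lift uses a bounded amount of mass and raises the loss by about $\max\{\gamma_t,s_t\}$. Since (C2) fails, lifts can raise the loss from $0$ to $1$ infinitely often. After each climb, the iterate waits and then descends at a prescribed iteration.

We distinguish two cases and define blocks of iterations.

- **Case A:** $\sum\gamma_t^2=\infty$. Put $I_k=\{t:2^{-k-1}<\gamma_t\le2^{-k}\}$.
- **Case B:** $\sum\gamma_t^2<\infty$ and $\sum\gamma_ts_t=\infty$. Put $I_k=\{t:2^{-k-1}<s_t\le2^{-k},\ \gamma_t\le2^{-k}\}$.

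The blocks are finite intervals, ordered by $k$. Their masses $\ell_k$ satisfy
$$\sum_k2^{-k}\ell_k=\infty.\tag{5}$$
In Case A this is immediate. In Case B every $s_t$ is positive, and the iterations outside the blocks have $s_t<\gamma_t$. They therefore contribute a finite amount to $\sum\gamma_ts_t$.

### C.1 The objective

Write $\theta=(x,y)$ with $x=(q,u,w,z)$, and let
$$\Omega=[-1,1]^3\times[-1,1]\times[-1,1]\times[-R,1]\times[0,1].$$
The coordinate $q$ records the height gained, $u$ selects a scale, $w$ is a switch, $z$ does the lifting, and $y$ is the clock. In Case A, $R=1$. In Case B, $R$ is fixed in C.4 and depends only on $\beta$ and the functions $\rho,\nu$ below.

**Height function.** By Proposition A.1 there is a function $W$ with an $L_0$-Lipschitz gradient such that $W(\Gamma(H))=H$ and $\nabla W(\Gamma(H))=0$. Fix $c_0\in(0,1)$ with $L_0c_0^2<0.2$. Then
$$\|q-\Gamma(H)\|\le c_02^{-k/2}\quad\Longrightarrow\quad|2^kW(q)-2^kH|<0.1.\tag{6}$$

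**Ramps.** For $k\ge2$ and $j\in\mathbb Z$ we use smooth functions $\rho_{k,j}$ that equal $1$ on $(-\infty,-0.3]$ and $0$ on $[0.3,\infty)$, with
$$|\rho_{k,j}|+|\rho_{k,j}'|\le C,\qquad|\rho_{k,j}''|\le C2^k.\tag{7}$$
In Case A they are chosen in C.4, and we put $\nu=0$.

In Case B they all equal one function $\rho$. We choose it so that $\rho'\ge0$ for $|z|\ge0.05$ and $\rho'>0$ for $0.05\le|z|\le0.2$. We then choose a smooth $\nu$ supported in $[-0.1,0.1]$, with $|\nu'|$ so large on $[-0.05,0.05]$ that
$$\rho'+|\nu'|/4\ge c_1>0\quad\text{on }[-0.2,0.2].\tag{8}$$

**Staircases.** Let $E$ be smooth, with $E=0$ on $[-0.6,0.1]$ and $E(\phi+1)=E(\phi)+1$. Define
$$S_k(z,\phi)=E(\phi)+\rho_{k,j}(z)\bigl(E(\phi+\tfrac12)-E(\phi)\bigr)\qquad\text{for }|\phi-j|\le\tfrac12 .$$
The bracket vanishes near half-integers, so $S_k$ is smooth. Directly from the definition,
$$S_k=j+\rho_{k,j}(z)\quad\text{if }|\phi-j|<0.1,\tag{9}$$
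$$S_k=j+1\quad\text{if }\begin{cases}z<-0.3\text{ and }j-0.1<\phi<j+0.6,\ \text{or}\\ j+0.4<\phi<j+0.6,\ \text{or}\\ z>0.3\text{ and }j+0.4<\phi<j+1.1.\end{cases}\tag{10}$$

**Combining the scales.** Let $\psi\ge0$ be smooth, with compact support in $(-1,1)$, equal to $1$ on $[-\frac14,\frac14]$, and with integer translates summing to $1$. Put $\psi_k(u)=\psi(1/u-k)$ for $u>0$, and $\psi_k(u)=0$ otherwise.

Let $\omega_k(q)$ be a smooth cutoff equal to $1$ within distance $2^{-k/2}$ of the arc and to $0$ beyond twice that distance. Mollifying an indicator gives such a cutoff with first and second derivatives $O(2^{k/2})$ and $O(2^k)$. Set
$$F(q,u,z)=W(q)+\sum_{k\ge2}\psi_k(u)\,\omega_k(q)\,2^{-k}\bigl(S_k(z,2^kW(q))-2^kW(q)\bigr).$$

On the support of $\omega_k$ we have $\|\nabla W\|\le C2^{-k/2}$. There, each of $2^kW$, $\psi_k$, $\omega_k$ and $\rho_{k,j}$ has first derivatives $O(2^{k/2})$ and weak second derivatives $O(2^k)$. Also $S_k(z,\phi)-\phi$ is uniformly bounded. The $k$th summand therefore has size $O(2^{-k})$, gradient $O(2^{-k/2})$, and weak Hessian $O(1)$. The series converges in $C^1$, and each point lies in at most two of the supports. Thus $\nabla F$ is Lipschitz.

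**The two losses.** Choose smooth functions $\chi$ and $\kappa$ such that

- $\chi(w)=0$ for $w\le-0.4$, $\chi(w)=1$ for $w\ge-0.1$, and $\chi'>0$ in between;
- $\kappa(w)=0$ for $w\le0.1$, and $\kappa(w)=1$ for $w\ge0.4$.

In C.2 we construct a smooth *target* $c:\mathbb R\to[-\frac12,\frac12]^6$ with $\|c'\|_\infty\le0.1$ and bounded $c''$. Put
$$U(x,y)=\tfrac12y^3\|x-c(\log(1/y))\|^2\quad(y>0),\qquad U(x,y)=0\quad(y\le0).$$
This function is $C^2$. On $\Omega$ we have $|\partial_yU|<B$ for some $B$ independent of the target. Take $\Psi$ and $(y_t)$ from Lemma A.2, and write $\tau_t=\log(1/y_t)$ and $\mu_t=y_t^3$. For large $t$,
$$\gamma_t\le\tau_{t+1}-\tau_t\le2\gamma_t .$$

Let $t_0$ be a large integer. Let $\vartheta$ be smooth, equal to $0$ near $[y_{t_0-1},\infty)$ and to $1$ near $(-\infty,y_{t_0}]$. The losses are
$$f_\pm=\Psi(y)+U(x,y)+\vartheta(y)\bigl(\chi(w)F(q,u,z)\pm\kappa(w)\nu(z)\bigr).$$
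They satisfy (A2), and they coincide in Case A. In a mini-batch gradient, the sign $\pm$ is replaced by $\zeta_t$, the mean of $b_t$ independent random signs.

### C.2 The target

The target consists of *rests*, each lasting at least one unit of clock time $\tau$, and *moves*. A move lasts $20$ units and follows a straight segment. All moves use one smooth, strictly increasing profile $[0,1]\to[0,1]$ that is flat at both ends and has derivative at most $2$.

The target is *at home at height $H$ and scale $k$* when $c=(\Gamma(H),1/k,\frac12,0)$ and $2^kH$ is an integer. Fix an integer $J$ with $A(2J)^{-1/2}\le c_0/2$. With $h=2^{-k}$, a **lift** consists of the following steps.

1. Move $w$ to $\frac12$.
2. Move $z$ to $-\frac12$. We call this move the *stroke*.
3. Move $w$ to $0$.
4. Move $q$ successively to $\Gamma(H+ih/(2J))$ for $i=1,\dots,J$.
5. Move $z$ to $\frac12$.
6. Move $q$ successively to $\Gamma(H+ih/(2J))$ for $i=J+1,\dots,2J$.

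A lift has a fixed duration and ends at home at height $H+h$.

Until time $\tau_{t_0}$ the target is at home at height $0$ and a large scale $k_0$. We take this point as $x_0$. Afterwards the target alternates between two phases.

**Climb.** Take the next block $I_{k'}$ that starts later, has $k'$ larger than the current scale, and has mass at least a large constant $\ell_*$. Rest until $20$ units after its start, and move $u$ to $1/k'$. Then perform as many lifts of scale $k'$ as fit in the block, stopping if $H=1$. Repeat until $H=1$.

For $\ell_*$ large, at least $\ell_{k'}/\ell_*$ lifts fit. The blocks of mass below $\ell_*$ contribute a finite amount to (5). Hence every climb ends after finitely many blocks.

**Descent.** Rest, and then move $w$ to $-\frac12$. We call this move the *fall*. Let $\tau_*$ be the time at which $c^w=-0.1$. Choose the preceding rest so that $\tau_*+0.05=\tau_T$ for some $T\in\mathcal T$.

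All falls have the same shape, so we can fix $\epsilon\in(0,0.01]$ in advance such that
$$|c^w(\tau_*\pm0.05)+0.1|\ge2\epsilon.\tag{11}$$
Let $t_1$ be the first iteration after the fall. Rest until
$$\frac{\|\chi'\|_\infty\,\beta^{t-t_1}}{(1-\beta)\mu_t}\le\frac\epsilon2\tag{12}$$
holds for all later $t$, and then for $20$ more units. This is possible because $\mu_{t+1}/\mu_t\to1$. Finally move $q$ to $\Gamma(0)$ and then $w$ to $0$. The target is now at home at height $0$.

### C.3 An auxiliary run

Consider the algorithm with $g_t$ replaced by $\nabla(\Psi+U)(\theta_t)+p_t$. The vector $p_t$ is zero except for the following entries:
$$p_t^w=\chi'(w_t)\quad\text{during falls},$$
$$p_t^z=2^{-k}\rho'(z_t)+\zeta_t\nu'(z_t)\quad\text{during strokes of scale }k\text{ in Case B}.$$
Until C.5, $\theta_t$ denotes this auxiliary run. Lemma A.2 applies to $y$, and Lemma A.3 applies to each coordinate of $x$. Their constants do not depend on the target. We choose $k_0$ large, and then $t_0$ large.

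**The coordinates $q$ and $u$.** Here $p_t=0$. After the first $2^k$ iterations of $I_k$, which have mass at most $1$, we have $\lambda_t\le C2^{-k}$ forever. By (4), a further mass of $8$ reduces the tracking error to this level. Hence
$$\|(q_t,u_t)-c^{q,u}(\tau_t)\|\le C2^{-k}\tag{13}$$
from $20$ units after the start of a used block $I_k$ onward. For large $t_0$, (13) also holds with $k=k_0$ for all $t\ge t_0$.

**The coordinate $w$.** We may assume that $\lambda_t\le\epsilon/2$ for $t\ge t_0$, and that all tracking errors at $t_0$ are at most $\epsilon$. Since $p_t^w\ge0$, inequality (4) gives
$$w_t\le c^w(\tau_t)+\epsilon\qquad(t\ge t_0).\tag{14}$$
By (4) and (12), the lower bound $w_t\ge c^w(\tau_t)-\epsilon$ is restored by the end of the rest after each fall. Starting from there, or from $t_0$, it persists until time $\tau_*-0.05$ of the next fall. Indeed, during that part of the fall the lower bound and (11) give $w_t>-0.1$, so $p_t^w=0$.

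One iteration changes $w$ by at most $2\gamma_t$. Together with (11) and (14), this shows that each selected $T\in\mathcal T$ satisfies
$$-0.35\le w_T\le-0.1-\epsilon.\tag{15}$$

### C.4 Crossing the ramps

We claim that, with probability at least $1/2$,
$$|z_t-c^z(\tau_t)|\le4\epsilon\quad\text{for all }t\ge t_0\text{ outside strokes}.\tag{16}$$

**Case A.** Here $p_t^z=0$, so (16) follows from (4). The auxiliary run is deterministic and does not depend on the ramps, so we may choose them now.

Each pair $(k,j)$, where $j=2^kH$, belongs to at most one stroke. That stroke has at most $Q=41\cdot2^k$ iterations, because $\gamma_t>2^{-k-1}$ in $I_k$. Divide $[-0.3,0.3]$ into $2Q$ equal intervals. At least $Q$ of them contain no value $z_t$ of the stroke in their interior.

Let $\rho_{k,j}$ drop by $1/Q$ inside each of $Q$ such intervals, using a rescaled fixed smooth step, and let it be locally constant elsewhere. Then (7) holds, and $\rho_{k,j}'(z_t)=0$ throughout the stroke. Unused pairs receive one fixed ramp.

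**Case B.** Let $X_t=\zeta_t/s_t$ if $\nu'(z_t)\ge0$, and $X_t=-\zeta_t/s_t$ otherwise. The sign depends only on the past and $\zeta_t$ is symmetric, so the $X_t$ are independent and symmetric. They satisfy $\mathbb EX_t^2=1$ and $\mathbb EX_t^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(X_t\ge\frac12)\ge\alpha:=3/32$.

During a stroke of scale $k$ we have $2^{-k-1}<s_t\le2^{-k}$. With $C_1=\max\{\|\rho'\|_\infty,\|\nu'\|_\infty\}$, and using (8),
$$|p_t^z|\le C_12^{-k}(1+|X_t|),\qquad p_t^z\ge c_12^{-k}\ \text{ if }|z_t|\le0.2\text{ and }X_t\ge\tfrac12.\tag{17}$$

Put $K=4/(1-\beta)$. Choose $N\ge1$ with $C_1K\beta^N\le c_1/2$, and set $R=1+15\alpha^{-N}$. Define
$$V_t=\sum_{i\le t}\beta^{t-i}(1+|X_i|),\qquad Y_t=\Bigl(1-\frac{V_{t-N}}K\Bigr)\mathbf 1\{X_i\ge\tfrac12\text{ for }t-N<i\le t\}.$$
Then $Y_t\le1$ and $\mathbb EY_t^2\le C$. Since $\mathbb EV_t\le K/2$, independence gives $\mathbb EY_t\ge\alpha^N/2$. For $l>N$, the variable $Y_{t+l}$ depends on $(X_i)_{i\le t}$ only through the summand $\beta^{l-N}V_t$ of $V_{t+l-N}$. Therefore
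$$|\operatorname{Cov}(Y_t,Y_{t+l})|\le C\beta^{l-N}.$$

Let $\eta=\epsilon/(3(R+2))$. Cut every move and rest after $\tau_{t_0}$ into clock intervals of length between $\eta$ and $2\eta$. The iterations in such an interval form a *window*. For large $t_0$, each window has mass between $\eta/3$ and $3\eta$. Over a window, $z_t$ and $r_t=z_t-c^z(\tau_t)$ each vary by at most $\epsilon$.

By Chebyshev's inequality and a union bound, all windows $\mathcal W$ satisfy
$$\sum_{t\in\mathcal W}\gamma_tY_t\ge\frac{\alpha^N}4\sum_{t\in\mathcal W}\gamma_t,\tag{18}$$
except on an event of probability at most $C\sum_{t\ge t_0}\gamma_t^2\le\frac12$. Assume (18) from now on.

Write $M_t=m_t^z/(1-\beta)$, which is uniformly bounded. In a window starting at $t'$,
$$M_t=\sum_{i=t'}^t\beta^{t-i}(\mu_ir_i+p_i^z)+O(\beta^{t-t'+1}).\tag{19}$$
We also have $\gamma_t\tau_t\to0$. This follows by dominated convergence, since $\gamma_t\gamma_i\le\gamma_i^2$ for $i<t$. Below, $o(1)$ is uniform over windows as $t_0\to\infty$.

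*Upper bound.* Suppose that $r_{t'}\ge2\epsilon$, so that $r_t\ge\epsilon$ throughout the window. We show that the iterations with $M_t>0$ carry at least a fraction $\alpha^N/5$ of its mass.

- Suppose that $p_t^z\ge0$ throughout. Then $M_t\ge\epsilon e^{-3\tau_t}-C\beta^{t-t'+1}$. This is positive after the first $C(1+\tau_{t'})$ iterations, which have mass $o(1)$.
- Otherwise the window lies in a stroke of some scale $k$ and meets $\{|z|\le0.1\}$. It therefore stays in $\{|z|\le0.2\}$. If $Y_t>0$ and $t\ge t'+N$, then (17) and (19) give
$$M_t\ge2^{-k}(c_1-C_1K\beta^N)-C\beta^{t-t'+1}\ge c_12^{-k-1}-C\beta^{t-t'+1}.$$
This is positive after the first $Ck$ iterations, which have mass $o(1)$ because $\gamma_t\le\min\{2^{-k},\gamma_{t_0}\}$. Now apply (18).

An iteration with $M_t>0$ lowers $z$ by at least $(R-1)\gamma_t$. Any other iteration raises it by at most $2\gamma_t$. By the choice of $R$, $z$ decreases by at least the mass of the window, while the target moves by at most a quarter of that mass. So $r$ decreases across every window that starts with $r\ge2\epsilon$. Induction gives $r\le3\epsilon$ at the start of each window, and $r\le4\epsilon$ always.

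*Lower bound.* Let $\underline c=-\frac12$ during strokes and $\underline c=c^z$ otherwise. Then $\underline c\le c^z$, and its only jumps are downward jumps between windows. Suppose that a window starts with $z\le\underline c-2\epsilon$. Throughout it, $r_t\le-\epsilon$ and $p_t^z=0$.

By (19), $M_t<0$ outside an initial part of mass $o(1)$. Each such iteration raises $z$ by at least $\gamma_t/2$, so $z-\underline c$ increases across the window. The same induction gives $z\ge\underline c-4\epsilon$ always. This proves (16).

### C.5 The auxiliary run is the true run

Assume (16). We check that the true mini-batch gradient equals the auxiliary gradient at every auxiliary iterate. The two runs then coincide by induction.

Before $t_0$, $\vartheta$ vanishes near the iterate. From $t_0$ on it equals $1$ nearby, so we must show that
$$\nabla\bigl(\chi(w)F(q,u,z)+\zeta_t\kappa(w)\nu(z)\bigr)=p_t .$$

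Outside strokes, $\kappa\nu$ vanishes near the iterate: in step 5 of a lift we have $w_t<0.1$, and at all other such times $|z_t|>0.4$. During strokes, $\kappa=1$ nearby. It remains to examine $\chi F$.

Let $k$ be the current scale, and exclude for now the move of $u$ and the return of $q$ to $\Gamma(0)$. Let $\Gamma(H')$ be the last endpoint reached by $c^q$. Since $k_0$ is large, (13) and the choice of $J$ give $\|q_t-\Gamma(H')\|<c_02^{-k/2}$ and $|1/u_t-k|<\frac14$. By (6), near the iterate,
$$F=2^{-k}S_k(z,\phi),\qquad\phi=2^kW(q),\qquad|\phi-2^kH'|<0.1 .$$
We now go through the parts of the target.

- **At home and in step 1 of a lift.** Here $\chi=1$, and $F$ is locally constant by (9).
- **In the stroke.** Here $\chi=1$ and $F=H+2^{-k}\rho_{k,j}(z)$. This gives the required derivative in Case B, and zero in Case A.
- **In steps 3–6.** Here $\chi=1$, and $F$ is locally constant by (10).
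- **While $u$ moves from $1/k$ to $1/k'$.** Here $\chi=1$, and (13) already holds with $k'$. Only the $\psi_l$ with $k\le l\le k'$ are active, and they sum to $1$. For each such $l$, $2^lH$ is an integer, so $\omega_l=1$ and $2^{-l}S_l=H$ nearby. Thus $F=H$ nearby.
- **In the fall.** Here $F=1$ nearby, so the only derivative is $\chi'(w_t)$.
- **In the following rest and the return of $q$.** By (14), $\chi=0$ nearby.
- **In the final move of $w$.** Here $F=0$ nearby.

The runs therefore coincide. At each selected $T$, we have $\partial_wf(\theta_T)=\chi'(w_T)+O(\mu_T)$. By (15), this exceeds a fixed positive number for all large selected $T$. Comparing $\theta_T$ with the point obtained by replacing $w_T$ with $-1$ gives
$$\mathcal G(\theta_T)\ge(1+w_T)\,\partial_wf(\theta_T)\ge g_*>0.\qquad\square$$

## D Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Sufficiency is Theorem 3.1. A problem in a lower dimension embeds in $\mathbb R^d$ by fixing the extra coordinates, so Theorem 3.2 shows that (C0) is necessary. Since $\mathcal G$ is bounded, failure in expectation also rules out almost sure convergence. Theorem 3.3 with $\mathcal T=\mathbb N$ then proves (ii).

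For (i), suppose that (C0) holds while (C1) and (C2) fail. For some $C$, the set $\mathcal T=\{T:T\gamma_T\le C\}$ is infinite. Apply Theorem 3.3 to this set. By (3) and monotonicity of $\gamma_t$, there is $a>0$ such that, with probability at least $1/2$,
$$\mathcal G(\theta_t)\ge g_*/2\qquad\text{for all }T\in\mathcal T'\text{ and }T\le t\le(1+a)T .$$
Consequently $\limsup_T\overline{\mathcal G}_T\ge ag_*/(4(1+a))>0$. □

*Proof of Theorem 3.5.* We first show that the compact set $Z=f(\{\mathcal G=0\})$ is null. On a polytope, apply Proposition A.1(iii) to the relative interior of each face. For $d\le2$, the same proposition handles the interior of $\Omega$. The boundary is finite or is the image of a Lipschitz curve $\varphi$. If $\varphi$ is differentiable at $a$ and $\mathcal G(\varphi(a))=0$, then $(f\circ\varphi)'(a)=0$. The Lipschitz function $f\circ\varphi$ maps both null sets and the zero set of its derivative to null sets. So $Z$ is null.

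The noise $\xi_i$ is bounded, so the conditional mean of $e^{\|\xi_i\|}$ is at most $1+Cs_i$. Apply the maximal inequality for nonnegative supermartingales and the Borel–Cantelli lemma. Almost surely, for all large $t$ and all $T\ge t$,
$$\sum_{i=t}^T(\|\xi_i\|-Cs_i)\le2\log t .$$
Summation by parts gives $\sum_{i=t}^T\gamma_i(\|\xi_i\|-Cs_i)\le2\gamma_t\log t$. If $b_t=\infty$ eventually, this sum is eventually zero. In either case, (1) and (2) yield $\epsilon_t\to0$ such that
$$f(\theta_T)\le f(\theta_t)+\epsilon_t-\sum_{i=t}^{T-1}\gamma_i\bigl(\mathcal G(\theta_i)-\epsilon_t\bigr)\qquad(T>t).\tag{20}$$

Suppose that $f(\theta_t)$ does not converge. Choose an interval $[a,a']$ with $a<a'$, disjoint from $Z$ and strictly between the lower and upper limits. The gap is bounded away from zero on $\Omega\cap f^{-1}([a,a'])$. Since the increments of $f(\theta_t)$ vanish, there are arbitrarily late stretches inside this set along which $f$ rises by at least $(a'-a)/2$. This contradicts (20), so $f(\theta_t)$ converges.

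Finally, suppose that $\mathcal G(\theta_t)\ge2g>0$ infinitely often. By (3) and (C0), each late occurrence is followed by a stretch of fixed positive mass on which $\mathcal G\ge g$. By (20), $f$ falls by a fixed positive amount along every such stretch. This contradicts the convergence of $f(\theta_t)$. □
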